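# Inference from CTL Model Updates: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the CTL model update of Zhang and Ding, a finite Kripke model is changed minimally so that it satisfies a formula. Since states may be added, an update can have infinitely many such *admissible* models. We ask whether one can decide that all of them satisfy a given CTL query. We answer this question for each of the 256 sets of temporal operators that may be allowed in the update formula, taking transition relations to be total, update formulas to be in negation normal form, and queries to be unrestricted. The problem is decidable exactly when the operators lie within {AX, AF, AG, AU, EF} or within {AX, EX, EF}. In these cases the admissible models of each update have computably bounded cutwidth. In every other case, including EG alone and EU alone, one fixed update has admissible models of unbounded treewidth and a set of consequences that is not recursively enumerable. The same classification holds for committed models.

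## 1. Introduction

When a model checker rejects a design, the designer has to change it. Model update aims to automate this step. Zhang and Ding (2008) formalized it for Computation Tree Logic (CTL) with five primitive operations, which add or remove a transition, relabel a state, and add or remove a state. A repaired model is *admissible* if it satisfies the required formula and its changes are minimal.

An update seldom has only one result. In their study of the Andrew File System, Zhang and Ding report 64 admissible models, and 36 under their stricter criterion of *committed* models. A designer who lets a tool choose among these will want to know what holds whichever model is chosen. This paper determines, in terms of the temporal operators of the update formula, when that can be decided.

### 1.1 Motivation

In propositional belief update, inference from the result of an update is a basic problem. Eiter and Gottlob (1992) showed that it is $\Pi_2^p$-complete for the Possible Models Approach. For CTL, Zhang and Ding studied how to compute one admissible model and how to recognize a given one. Other work on CTL repair also concentrates on producing repairs (Buccafurri et al., 1999; Carrillo & Rosenblueth, 2014; Chatzieleftheriou et al., 2015). We know of no published study of inference from all admissible models.

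The difficulty comes from adding states. Over a fixed set of states, one can simply inspect all repairs. Query answering over repairs of SHACL data graphs, for instance, has been studied with a limited supply of fresh nodes (Ahmetaj, Merkl, & Pichler, 2024). An admissible model, in contrast, may be arbitrarily large.

Related work suggests that the unrestricted problem should be undecidable. Satisfiability is undecidable for temporal logics that quantify over minimal submodels (Mogavero & Murano, 2009) or over labelings of a structure (Laroussinie & Markey, 2014). Minimizing roles causes undecidability in description logics (Bonatti, Lutz, & Wolter, 2009), even in $\mathcal{EL}$ when all predicates are minimized (Di Stefano et al., 2025). Our lower bounds borrow an idea from this work, explicit in the last paper: a defect in a grid can be marked, and the mark permits a smaller model.

These results do not locate the boundary for CTL. An update has a single transition relation, and it places no cost on the labels of new states. Moreover, fragments such as EU alone cannot impose a condition on every state, and cannot refer to the next state. On the positive side, Di Stefano et al. regain decidability by acyclicity conditions, whereas we would like to keep requirements such as $\mathrm{AG}(request\to\mathrm{EF}\,grant)$.

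### 1.2 Contributions of This Paper

Throughout, models are finite and total, update formulas are in negation normal form, and queries are arbitrary CTL formulas. We obtain the following results.

1. We call a formula *tame* if it contains neither EG nor EU, and has no EX in the scope of AF, AG or AU. The admissible models of an update by a tame formula have computably bounded cutwidth (Theorem 1). Consequently, inference from such updates is decidable (Theorem 2).

2. For each of the operator sets {AG, EX}, {AF, EX}, {EG} and {EU}, we construct a fixed model and a fixed update formula for which inference is undecidable (Theorems 3 and 4).

3. These results classify all 256 operator sets, for admissible and for committed models (Theorem 5). Exactly 36 sets give a decidable problem.

Sections 2 and 3 give the background and define the problem. Section 4 studies the shape of admissible models, and Section 5 contains the decidability and undecidability results. Section 6 describes what remains open.

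## 2. Preliminaries

### 2.1 CTL Syntax and Semantics

A *model* is a tuple $\mathcal M=(S,R,L,s_0)$. Here $S$ is a finite set of states, $s_0\in S$ is the initial state, and $L$ assigns to each state a finite set of atoms from a countably infinite supply. The transition relation $R\subseteq S\times S$ is *total*: every state has a successor. CTL has its usual semantics over infinite paths, and $\mathcal M\models\phi$ means that $\phi$ holds at $s_0$.

Let $\mathcal O\subseteq\{\mathrm{AX,AF,AG,AU,EX,EF,EG,EU}\}$. We write $\mathrm{CTL}(\mathcal O)$ for the formulas built from $\top$, $\bot$, atoms and negated atoms by $\wedge$, $\vee$ and the operators in $\mathcal O$. The length of $\phi$ is $|\phi|$.

We often use a finite *family of names*, each with an atom of its own. As a formula, a name is the conjunction of its atom with the negations of the other atoms of the family. Thus two names of one family never hold at the same state.

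### 2.2 Minimal Change

Fix $\mathcal M=(S,R,L,s_0)$. The changes made by $\mathcal M'=(S',R',L',s')$ are recorded in five sets:
$$D_1=R'-R,\quad D_2=R-R',\quad D_3=\{s\in S\cap S' : L(s)\ne L'(s)\},\quad D_4=S'-S,\quad D_5=S-S'.$$

**Definition 1 (Closeness ordering; Zhang & Ding, 2008).** Let $\mathcal M_i=(S_i,R_i,L_i,s_i)$ for $i=1,2$. We write $\mathcal M_1\le\mathcal M_2$ if

1. $D_j(\mathcal M_1)\subseteq D_j(\mathcal M_2)$ for $j=1,\dots,5$;
2. if $D_3(\mathcal M_1)=D_3(\mathcal M_2)$, then $L(s)\triangle L_1(s)\subseteq L(s)\triangle L_2(s)$ for every $s$ in this set; and
3. $s_1\in\{s_0,s_2\}$.

We write $\mathcal M_1<\mathcal M_2$ if, in addition, $\mathcal M_2\not\le\mathcal M_1$.

Condition 3 expresses Zhang and Ding's convention that a dummy state has a transition to the initial state. The relation $\le$ is reflexive and transitive.

**Definition 2 (Admissible and committed models; Zhang & Ding, 2008).** A model $\mathcal M'\models\phi$ is *admissible* for the update $(\mathcal M,\phi)$ if no model $\mathcal M''<\mathcal M'$ satisfies $\phi$. Let $U(\mathcal M')$ be the set of states that are reachable in both $\mathcal M$ and $\mathcal M'$ and have the same label in both. An admissible model $\mathcal M'$ is *committed* if no model $\mathcal M''\models\phi$ has $U(\mathcal M'')\supsetneq U(\mathcal M')$.

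### 2.3 Results from Graph Theory and Logic

A directed graph has *cutwidth* at most $k$ if its vertices can be ordered so that at most $k$ edges, in either direction, join any initial segment to its complement. Adding an edge raises cutwidth by at most one, and the cutwidth of a disjoint union is the maximum over its parts. Cutwidth bounds the treewidth of the underlying undirected graph.

We use four published results.

- **(F1)** Suppose a directed graph contains a path from $s_i$ to $t_i$ for each of $d$ *demands* $(s_i,t_i)$, and deleting any edge destroys this property. Then its cutwidth is at most $7d$ (Feldmann & Marx, 2016, Theorem 1.3 of the full version).
- **(F2)** Given a monadic second-order (MSO) sentence and a number $k$, it is decidable whether the sentence holds in some finite relational structure of treewidth at most $k$ (Courcelle, 1990).
- **(F3)** It is decidable whether a CTL formula has a finite model (Emerson & Halpern, 1985).
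- **(F4)** Given a finite set $W$ of tiles and $H,V\subseteq W^2$, it is undecidable whether there is a *periodic tiling* (Gurevich & Koryakov, 1972). This is a map $t:\mathbb Z_p^2\to W$, for some $p\ge1$, with $(t(i,j),t(i+1,j))\in H$ and $(t(i,j),t(i,j+1))\in V$ for all $i,j$.

## 3. Inference from a CTL Model Update

**Definition 3 (Consequence).** A CTL formula $\chi$ is a *consequence* of $(\mathcal M,\phi)$ if every admissible model satisfies it. It is a *committed consequence* if every committed model does. The *inference problem* is to decide, given $\mathcal M$, $\phi$ and $\chi$, whether $\chi$ is a consequence of $(\mathcal M,\phi)$.

The query $\chi$ may use any operators and any atoms.

We call the states and transitions of $\mathcal M$ *old*, and all others *new*. A *pruning* of $\mathcal M'$ is a model with the same initial state that is obtained by

- deleting at least one new transition, and possibly some new states,
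- relabeling new states arbitrarily, and
- possibly resetting some atoms at old states to their values in $\mathcal M$.

An *extension* of $\mathcal M$ is a model that has the initial state of $\mathcal M$, contains all old states and transitions, and keeps their labels. A *competitor* of an extension $\mathcal M'$ is an extension whose graph is a subgraph of that of $\mathcal M'$. The new states of a competitor may carry any labels.

**Proposition 1.** *(a) No pruning of an admissible model satisfies $\phi$.*

*(b) Let $\mathcal M'\models\phi$ be an extension. If every competitor that satisfies $\phi$ has all transitions of $\mathcal M'$, then $\mathcal M'$ is admissible and committed.*

**Proof:** A pruning $\mathcal M''$ of $\mathcal M'$ satisfies $\mathcal M''\le\mathcal M'$ and has a strictly smaller set $D_1$. This gives (a).

For (b), every $\mathcal M''\le\mathcal M'$ is a competitor. If it satisfies $\phi$, it has all transitions of $\mathcal M'$, and hence all its states by totality. Then $\mathcal M'\le\mathcal M''$, so $\mathcal M'$ is admissible. It is committed because $U(\mathcal M')$ contains every reachable state of $\mathcal M$. □

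**Example 1.** Let $\mathcal M_\circ$ consist of one state $s_0$ with a loop and an empty label, and let $\phi=\mathrm{AG\,EF}\,p$. Add a cycle $s_0\to t_1\to\dots\to t_n\to s_0$, with $p$ true at $t_n$. A competitor satisfying $\phi$ must keep the transition $s_0\to t_1$, and totality then forces the rest of the cycle. So this extension is admissible for every $n\ge1$. □

## 4. Semantic Properties

Example 1 shows that the size of admissible models cannot be bounded. In this section we bound their width for the following formulas.

**Definition 4 (Tame formula).** A formula in negation normal form is *tame* if it contains neither EG nor EU, and no EX occurs in the scope of AF, AG or AU.

We begin with the standard selection of one witness for each existential subformula.

**Lemma 1.** *If $\phi$ is tame, every state of an admissible model for $(\mathcal M,\phi)$ has at most $|S|+|\phi|$ successors.*

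**Proof:** Keep the following transitions out of each state $v$:

- all old ones;
- for each subformula $\mathrm{EX}\xi$ true at $v$, one transition to a $\xi$-state;
- for each subformula $\mathrm{EF}\xi$ true at $v$ with $\xi$ false at $v$, the first transition of a shortest path to a $\xi$-state;
- an arbitrary one, if none has been kept so far.

Delete all other transitions. By induction on subformulas, whatever was true at a state remains true there. For the universal operators this holds because every remaining path is a path of the original model. For EF it holds because the selected transitions decrease the distance to the target. By Proposition 1(a), nothing was deleted. □

Fact (F1) concerns a bounded number of demands. A formula such as $\mathrm{AG}(p\to\mathrm{EF}q)$ makes demands at arbitrarily many states, and a path chosen to meet one demand may pass through states that make further ones. The next lemma closes this gap.

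**Lemma 2.** *Let $G$ be a finite total directed graph, $T$ a nonempty set of vertices, and $\mathcal F$ a family of $n$ sets of vertices. Then $G$ has a total subgraph $H$ containing $T$, of cutwidth at most $15|T|(n+2)^{n+1}$, with the following property. Whenever a vertex of $H$ can reach a set $F\in\mathcal F$ in $G$, it can reach $F$ in $H$.*

**Proof:** Let $\rho(v)$ be the set of members of $\mathcal F$ that $v$ can reach. Let $G_j$, the $j$th *level*, be the subgraph induced by the vertices with $|\rho(v)|=j$. Along an edge, $\rho$ can only shrink. Hence edges within a level preserve $\rho$, and all other edges lead to lower levels.

We maintain a set of *terminals*, initially $T$, and treat the levels in the order $j=n,\dots,0$. For each terminal $t$ in $G_j$, choose a strongly connected component $C$ of $G_j$ that $t$ can reach in $G_j$ and that no edge of $G_j$ leaves. Choose a *center* $c\in C$, and do the following.

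1. Demand $(t,c)$.
2. For each $F\in\rho(c)$, take a path from $c$ to $F$, and let $u$ be its last vertex in $C$. Demand $(c,u)$ and $(u,c)$. If the path continues along an edge $(u,u')$, then $u'$ lies on a lower level. In that case keep the edge and make $u'$ a terminal.
3. Keep one edge $(c,u')$. If $u'\in C$, demand $(u',c)$. Otherwise $u'$ lies on a lower level, and we make it a terminal.

The demands made at level $j$ can all be met in $G_j$. Let $H_j$ be a minimal subgraph of $G_j$ that contains their endpoints and meets them. Let $H$ be the union of the graphs $H_j$ and the kept edges.

By minimality, every vertex $v$ of $H_j$ lies on a path that meets a demand. So $v$ reaches a center $c$ in $H_j$, and $\rho(v)=\rho(c)$. Step 3 now shows that $H$ is total.

If $F\in\rho(v)$, step 2 leads from $c$, within $H$, either to $F$ or to a terminal $u'$ on a lower level with $F\in\rho(u')$. Induction on the level shows that $v$ reaches $F$ in $H$.

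Each terminal creates at most $n+1$ terminals, all on lower levels. The total number $N$ of terminals is therefore at most $|T|\sum_{i=0}^n(n+1)^i\le|T|(n+2)^n$. Each terminal contributes at most $2n+2$ demands and $n+1$ kept edges. The graphs $H_j$ are disjoint, so by (F1) the cutwidth of $H$ is at most $7(2n+2)N+(n+1)N=15(n+1)N$. □

**Theorem 1.** *There is a computable function $w$ such that, for tame $\phi$, every admissible model for $(\mathcal M,\phi)$ has cutwidth at most $w(|S|,|\phi|)$.*

**Proof:** Let $\mathcal M'$ be admissible, with initial state $s'$. We build a tree of *obligations* $(v,\xi)$, where $\xi$ is a subformula true at $v$. The root is $(s',\phi)$. An obligation whose formula contains no EX is a leaf. Any other obligation has the following children:

- for a conjunction, both conjuncts at $v$;
- for a disjunction, one true disjunct at $v$;
- for $\mathrm{AX}\xi$, the formula $\xi$ at every successor of $v$;
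- for $\mathrm{EX}\xi$ or $\mathrm{EF}\xi$, the formula $\xi$ at one witnessing state.

Since $\phi$ is tame, there are no other cases. By Lemma 1, the tree has at most $(|S|+|\phi|)^{|\phi|}$ nodes.

Let $T$ consist of the states occurring in obligations and the old states of $\mathcal M'$. Let $\mathcal F$ consist of the singletons $\{t\}$ for $t\in T$ and, for each subformula $\mathrm{EF}\xi$, the set of $\xi$-states. Take the graph $H$ of Lemma 2, and add all transitions of $\mathcal M'$ between states of $T$. With the labels and initial state of $\mathcal M'$, this is a model $\mathcal M''$. Its cutwidth is at most
$$15|T|(n+2)^{n+1}+|T|^2,\qquad\text{where } n=|\mathcal F|\le|T|+|\phi|.$$

Every EX-free subformula that is true in $\mathcal M'$ at a state of $\mathcal M''$ remains true there in $\mathcal M''$. This follows by induction, using Lemma 2 for EF and the inclusion of paths for the universal operators.

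All obligations now remain true, by induction from the leaves. For EX we use the transitions within $T$, and for EF the singletons in $\mathcal F$. Thus $\mathcal M''\models\phi$. Only new states and transitions could have been deleted, so Proposition 1(a) gives $\mathcal M''=\mathcal M'$. □

Theorem 1 applies to every admissible model, which is what inference requires. A small model property would only provide one simple repair.

## 5. Computational Properties

### 5.1 A Decidable Subclass of CTL Model Updates

**Lemma 3.** *Given $\mathcal M$, arbitrary CTL formulas $\phi$ and $\sigma$, and a number $k$, it is decidable whether some admissible model for $(\mathcal M,\phi)$ of treewidth at most $k$ satisfies $\sigma$. The same holds for committed models.*

**Proof:** Erasing the atoms that do not occur in $\mathcal M$, $\phi$ or $\sigma$ turns a model into one that is at least as close to $\mathcal M$. It preserves $\phi$ and $\sigma$, and does not shrink $U$. So we may ignore those atoms, both in the model sought and in the models compared with it.

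Represent $\mathcal M'$ by a structure with universe $S\cup S'\cup R\cup R'$. Two binary relations link each transition to its source and its target. Unary predicates give $S'$, $R'$, the initial state, each old state, each old transition, and the states at which each atom holds. The structures of this form are first-order definable. If $\mathcal M'$ has treewidth at most $k$, its structure has treewidth at most $k+|S|+2$.

Any $\mathcal M''\le\mathcal M'$ has its states in $S\cup S'$ and its transitions in $R\cup R'$. It is therefore given by a tuple of subsets of the universe. Totality, the relation $<$, and satisfaction of a CTL formula are MSO properties of such tuples. Hence we can compute an MSO sentence saying that $\mathcal M'$ is admissible and satisfies $\sigma$. The condition that $\mathcal M'$ itself has treewidth at most $k$ is also effectively MSO-definable, since its excluded minors are computable (Lagergren, 1998). Now apply (F2).

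For committed models, let $U$ be a set of reachable states of $\mathcal M$. Some model $\mathcal M''\models\phi$ has $U(\mathcal M'')\supseteq U$ if and only if
$$\phi\wedge\bigwedge_{s\in U}\mathrm{EF}(\ell_s\wedge n_s)$$
has a finite model. Here $\ell_s$ describes $L(s)$ completely on the relevant atoms, and the $n_s$ form a fresh family of names. Indeed, the witnesses are distinct, so we may rename them as the states of $U$ and erase the other atoms. By (F3) we can list the maximal such sets $U$. An admissible model $\mathcal M'$ is committed exactly when $U(\mathcal M')$ is on this list, which is again an MSO condition. □

**Theorem 2.** *Given $\mathcal M$, a tame formula $\phi$ and a CTL formula $\chi$, it is decidable whether $\chi$ is a consequence of $(\mathcal M,\phi)$. The same holds for committed consequences.*

**Proof:** Apply Lemma 3 with $\sigma=\neg\chi$ and the bound of Theorem 1. □

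The next two subsections share a plan. We fix an update, and compute a formula $\sigma$ from an instance of an undecidable problem. We show that a positive instance yields a *committed* model of $\sigma$, and that an *admissible* model of $\sigma$ exists only for a positive instance. Then $\neg\sigma$ is a consequence, in either sense, exactly for the negative instances.

### 5.2 Updates Combining EX with AG or AF

We use the one-state model $\mathcal M_\circ$ of Example 1. Take a family of names $c\in\mathbb Z_3^2$, called *colors*, and a further atom $\mu$. Put $\Delta=\{(1,0),(0,1),(1,1)\}$, and define
$$\mathit{Tri}(\xi)=\bigvee_{c}\bigwedge_{d\in\Delta}\mathrm{EX}\big((c+d)\wedge\xi\big),\qquad
\theta=\mathit{Tri}(\top)\vee\big(\mathrm{EX}\,\mathit{Tri}(\mu)\wedge\mathrm{EX}\,\mathit{Tri}(\neg\mu)\big).$$
The formula $\mathit{Tri}(\xi)$ requires three distinct successors that satisfy $\xi$.

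Given an instance $(W,H,V)$ of (F4), treat the tiles as another family of names. Let $\gamma$ be the CTL formula stating that every reachable state has a color $c$ and a tile $t$ such that

- for each $d\in\Delta$, it has a successor of color $c+d$;
- the tile $t'$ of every successor of color $c+(1,0)$ satisfies $(t,t')\in H$;
- the tile $t'$ of every successor of color $c+(0,1)$ satisfies $(t,t')\in V$.

For $p$ divisible by 3, the *torus* has states $\mathbb Z_p^2$ and transitions $v\to v+d$ for $d\in\Delta$. If a periodic tiling exists, we may take its period divisible by 3. The torus then satisfies $\gamma$ everywhere, once each state $v$ carries its tile and the color $v\bmod 3$.

**Lemma 4.** *(a) In a total subgraph of the torus, under any labeling, a state that satisfies $\theta$ has all three of its transitions.*

*(b) Suppose there is no periodic tiling, and let $\mathcal M'$ be a model whose set $G$ of $\gamma$-states is nonempty. Then $\mathcal M'$ has a pruning, relative to $\mathcal M_\circ$, in which $\theta$ holds throughout $G$. This pruning deletes one transition out of $G$ and changes no atom except $\mu$.*

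**Proof:** (a) If $\mathit{Tri}(\xi)$ holds at a state, the state has all three transitions, and all lead to $\xi$-states. If the second disjunct of $\theta$ held at $v$, with witnesses $v+d$ and $v+d'$, then $v+d+d'$ would satisfy both $\mu$ and $\neg\mu$. So the first disjunct holds.

(b) The set $G$ is closed under successors. For each $v\in G$ of color $c$ and each $d\in\Delta$, choose a successor of color $c+d$. Let $f(v)$ and $g(v)$ be those chosen for $(1,0)$ and $(0,1)$.

Suppose $f$ and $g$ commute. As $G$ is finite, $f^p$ and $g^p$ are idempotent for some $p\ge1$. Any state $v_0=f^pg^p(v)$ is then fixed by both, and the tiles of the states $f^ig^j(v_0)$ form a periodic tiling. This is a contradiction, so $g(f(v))\ne f(g(v))$ for some $v\in G$.

Let $c$ be the color of $v$. The chosen successors of $f(v)$ have colors $c+(2,0)$, $c+(1,1)$ and $c+(2,1)$. Those of $g(v)$ have colors $c+(1,1)$, $c+(0,2)$ and $c+(1,2)$. The two states of color $c+(1,1)$ differ, so the triples are disjoint.

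Make $\mu$ true on one triple and false on the other, choosing the assignment that leaves $s_0$ unchanged. Delete the transition from $v$ to its chosen successor of color $c+(1,1)$. It is not a loop, so it is new. Now $v$ satisfies the second disjunct of $\theta$, and all other states of $G$ satisfy the first. □

With AG we can require $\theta$ throughout the torus. With AF we instead use a chain of states, in which meeting the eventuality on one branch forces the next branch to exist. Take a family of names $a_1,\dots,a_5$, and define
$$\begin{aligned}
\mathit{End}&=\textstyle\bigwedge_{j=1}^{5}\mathrm{EX}a_j,\\
\mathit{Go}&=\mathrm{EX}\,\mathit{End}\vee\big(\mathrm{EX}a_1\wedge\mathrm{EX}(a_2\wedge\textstyle\bigwedge_{j=1}^{4}\mathrm{EX}a_j)\big),\\
\mathit{Hit}&=\mathit{End}\vee\big(\mathrm{EX}(a_1\wedge\mathit{Go})\wedge\mathrm{EX}(a_2\wedge\theta)\wedge\mathrm{EX}a_3\wedge\mathrm{EX}a_4\big).
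\end{aligned}$$

**Theorem 3.** *Let $\phi$ be $\mathrm{EX\,AG}\,\theta$ or $\mathrm{EX}(\mathit{Go}\wedge\mathrm{AF}\,\mathit{Hit})$. The set of consequences of $(\mathcal M_\circ,\phi)$ is undecidable, and so is its set of committed consequences.*

**Proof:** Obtain $\phi^*$ from $\phi$ by replacing $\theta$ with $\gamma$, and each subformula $\mathrm{EX}\xi$ outside $\theta$ with $\neg\gamma\wedge\mathrm{EX}\xi^*$. Let $\sigma=\phi^*\wedge\mathrm{EF}\gamma$.

Suppose that there is no periodic tiling and that $\mathcal M'\models\sigma$. Let $\mathcal M''$ be the pruning of Lemma 4(b). Treat $\theta$ as an atomic part of $\phi$. By induction on subformulas $\xi$, if $\xi^*$ holds at a state of $\mathcal M'$, then $\xi$ holds there in $\mathcal M''$. For $\theta$ this is the lemma. For EX it holds because states outside $G$ keep their transitions. For AG and AF it holds because no path is added. Thus $\mathcal M''\models\phi$, and $\mathcal M'$ is not admissible.

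Now suppose that there is a periodic tiling, and take the tiled torus. In each case we build an extension to which Proposition 1(b) applies. Only torus states receive colors, so $\gamma$ holds exactly on the torus.

*Case 1: $\phi=\mathrm{EX\,AG}\,\theta$.* Add the torus to $\mathcal M_\circ$, with a transition $s_0\to(0,0)$. This extension satisfies $\phi$ and $\sigma$.

In a competitor, $s_0$ has at most two successors, and $(0,0)$ cannot satisfy both $\mathit{Tri}(\mu)$ and $\mathit{Tri}(\neg\mu)$. So $\theta$ fails at $s_0$. A competitor satisfying $\phi$ therefore keeps $s_0\to(0,0)$ and satisfies $\mathrm{AG}\,\theta$ at $(0,0)$. By Lemma 4(a), it keeps the whole torus.

*Case 2: $\phi=\mathrm{EX}(\mathit{Go}\wedge\mathrm{AF}\,\mathit{Hit})$.* List the torus states as $v_1,\dots,v_n$. Add the torus to $\mathcal M_\circ$, together with states $u_i,b_i$ for $1\le i\le n+1$ and states $z_1,\dots,z_5$. Add the transitions

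- $s_0\to u_1$, and $u_i\to b_i$ for $i\le n+1$;
- $u_i\to u_{i+1}$, and $b_i\to u_{i+1},v_i,z_3,z_4$, for $i\le n$;
- $b_{n+1}\to z_j$ and $z_j\to z_j$ for $j\le5$.

Give each $u_i$ the name $a_1$, each $b_i$ and $v_i$ the name $a_2$, and each $z_j$ the name $a_j$. Every $u_i$ satisfies $\mathit{Go}$ and every $b_i$ satisfies $\mathit{Hit}$, and likewise for the starred formulas. Every path from $u_1$ meets some $b_i$. Hence $\phi$ and $\sigma$ hold.

Consider a competitor that satisfies $\phi$. Only the states $b_i$ can have four or more successors, and only $b_{n+1}$ can have five. Whatever the labels are, $\mathit{Hit}$ can thus hold only at the $b_i$, and $\mathit{Go}$ only at the $u_i$. In particular, $s_0\to u_1$ is kept, and $u_1$ satisfies $\mathit{Go}\wedge\mathrm{AF}\,\mathit{Hit}$.

Suppose $u_i$ satisfies this formula, where $i\le n$. The second disjunct of $\mathit{Go}$ must hold, so $u_i$ and $b_i$ keep all their transitions. As $\mathit{Hit}$ fails at $u_i$, both $b_i$ and $u_{i+1}$ satisfy $\mathrm{AF}\,\mathit{Hit}$. The path $b_i,z_3,z_3,\dots$ shows that $b_i$ satisfies $\mathit{Hit}$, necessarily by its second disjunct.

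It follows that $u_{i+1}$ satisfies $a_1\wedge\mathit{Go}$, so the induction continues. It also follows that one of $v_i,z_3,z_4$ satisfies $\theta$. This must be $v_i$, since $z_3$ and $z_4$ have only their loops. By Lemma 4(a), $v_i$ keeps its three transitions.

Finally, $\mathit{Go}$ at $u_{n+1}$ forces all transitions of $u_{n+1}$ and $b_{n+1}$, and totality forces the loops. □

### 5.3 Updates Using Only EG or Only EU

These fragments have no next-state operator, so we need another way to constrain a competitor. We use a ladder covered by two forward paths and two backward paths. Each path blocks the only detours available to the path running beside it. This fixes the relevant labels, after which a single step becomes expressible.

We reduce from the following form of the halting problem.

**Lemma 5.** *Let $\Gamma$ be a finite alphabet with distinct letters $\#,q,\sqcup,h$, and let $\delta:\Gamma^3\to\Gamma$. A* solution *is an odd number $N\ge3$ with a word $w_1\cdots w_m$ that begins with $\#q\sqcup^{N-2}\#$, ends with $h$, and satisfies*
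$$w_{i+N+1}=\delta(w_i,w_{i+1},w_{i+2})\qquad(1\le i<m-N).$$
*It is undecidable whether a solution exists.*

**Proof:** Take a deterministic Turing machine that never moves left of its first cell, and halts only on a blank in a designated noninitial state. Let $\Gamma$ consist of $\#$, the tape symbols, and the pairs of a state and a symbol. Let $\sqcup$ be the blank, and let $q$ and $h$ pair it with the initial and halting states. Let $\delta$ give the next content of the middle one of three cells, with $\delta(a,\#,c)=\#$. Thus a head that moves onto $\#$ disappears.

For each $N$, the recurrence determines a word $\#C_0\#C_1\cdots$. The $C_j$ are the successive configurations on blank input while the head stays within $N-1$ cells, and contain no head afterwards. So $h$ occurs for some odd $N$ exactly when the machine halts. □

**The original model.** There are eight *ladder types* $A_{st}$ and $B_{st}$, with $s,t\in\mathbb Z_2$. For $Z\in\{A,B\}$, the two sets $\{Z_{s0},Z_{s1}\}$ are *forward lanes*, and the two sets $\{Z_{0t},Z_{1t}\}$ are *backward lanes*. Write $X_t=A_{0t}$ and $Y_t=B_{0t}$, with subscripts modulo 2, and call these four the *cell types*. Their forward lanes are $\lambda_X$ and $\lambda_Y$.

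The model $\mathcal M_\bullet$ has the following 34 states:

- the initial state $r$, and a state $o$;
- for each of the eight lanes $\lambda$, an entry $\mathit{in}_\lambda$ and two exits $e_{\lambda1},e_{\lambda2}$;
- for each cell type $\tau$, two states $z_{\tau1},z_{\tau2}$.

The state $r$ and the entries have a single transition, to $o$. Every other state has only a loop, and is called a *sink*.

The *types* are a family of names, consisting of the ladder types and these 34 states. There are also 35 further atoms, called *marks*. Each old state carries its own type and a mark of its own, so one mark is spare. As a formula, a lane $\lambda$ is the disjunction of $\mathit{in}_\lambda$ and its two ladder types. An *$X$-state* is a state of type $X_0$ or $X_1$, and similarly for $Y$.

**The update formula.** Let $[\alpha,\beta]$ stand throughout for $\mathrm E[\alpha\,\mathrm U\,\beta]$, or throughout for $\mathrm{EG}(\alpha\vee\beta)$. For distinct cell types $\tau,\tau'$, define
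$$\begin{aligned}
\langle\tau,\tau'\rangle\xi&=[\tau,[\tau'\wedge\xi,\ z_{\tau'1}\vee z_{\tau'2}]],\\
\mathit{Full}_\tau&=[\tau,z_{\tau1}]\wedge[\tau,z_{\tau2}],\\
\mathit{Err}_t&=\bigvee_{u\in\mathbb Z_2}\ \bigvee_{\text{marks }\mu}\Big(\langle X_t,Y_u\rangle\langle Y_u,Y_{u+1}\rangle\mu\ \wedge\ \langle X_t,X_{t+1}\rangle\langle X_{t+1},Y_{u+1}\rangle\neg\mu\Big).
\end{aligned}$$
Put
$$\begin{aligned}
\psi_{\lambda_X}&=\mathit{in}_{\lambda_X}\vee\bigvee_t\Big(X_t\wedge\langle X_t,Y_0\rangle\top\wedge\langle X_t,Y_1\rangle\top\wedge(\mathit{Full}_{X_t}\vee\mathit{Err}_t)\Big),\\
\psi_{\lambda_Y}&=\mathit{in}_{\lambda_Y}\vee\bigvee_t\big(Y_t\wedge\mathit{Full}_{Y_t}\big),
\end{aligned}$$
and $\psi_\lambda=\lambda$ for the other six lanes. Each $\psi_\lambda$ implies $\lambda$. The update formula is
$$\phi=\bigwedge_\lambda\bigwedge_{j=1,2}[r,[\psi_\lambda,e_{\lambda j}]].$$

Both readings of the brackets have two properties.

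- **(B1)** If $[\alpha,\beta]$ holds at $v$ and $\beta$ does not, then $\alpha$ holds at $v$ and $[\alpha,\beta]$ holds at some successor of $v$.
- **(B2)** Suppose every state of a sink type reachable from $v$ has a successor of the same type. Then $\mathrm E[\alpha\,\mathrm U\,\beta]$ implies $[\alpha,\beta]$ at $v$, for every bracket occurring in $\phi$.

To see (B2) for EG, note that each $\beta$ is a sink type, a disjunction of sink types, or an EG formula. So every $\beta$-state has a $\beta$-successor.

**The query.** Given an instance of Lemma 5, treat its letters as a family of names, and take another atom $k$. Let $\sigma$ state the following about the reachable part of a model. Each condition is directly expressible in CTL.

- **(Q1)** The initial state has type $r$, and satisfies $\mathrm{EX\,E}[\lambda\,\mathrm U\,(\lambda\wedge\mathrm{EX}e_{\lambda1}\wedge\mathrm{EX}e_{\lambda2})]$ for each lane $\lambda$.
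- **(Q2)** Every state of a sink type has a successor of the same type. Every state of cell type $\tau$ has successors of types $z_{\tau1}$ and $z_{\tau2}$, and none of type $\tau$. Every $X$-state has successors of types $Y_0$ and $Y_1$.
- **(Q3)** No path of positive length through $\lambda_Y$-states begins and ends in states satisfying $k$.
- **(Q4)** Some $X_1$-state has a $Y_0$-successor satisfying $k$. The same state has a $Y_1$-successor that starts a path of $Y$-states spelling a word in $\#q\sqcup^{+}\#\Gamma^*h$, with $k$ true at the second $\#$.
- **(Q5)** Suppose an $X_t$-state $x$ has a $Y_{t+1}$-successor, which in turn has a $Y$-successor with letter $d$. Then $x$ has an $X$-successor. Moreover, $d=\delta(a,b,c)$ whenever a path of $Y$-states spelling $abc$ starts at a $Y_t$-successor of $x$.

By (B2), conditions (Q1) and (Q2) imply $\phi$.

**Lemma 6.** *If the instance has a solution, some committed model for $(\mathcal M_\bullet,\phi)$ satisfies $\sigma$.*

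**Proof:** A *ladder* $Z$ of length $\ell$ has states $(i,s)$ of type $Z_{s,i+s}$, for $1\le i\le\ell$ and $s\in\mathbb Z_2$. Its transitions are
$$(i,s)\to(i+1,s)\qquad\text{and}\qquad(i+1,s)\to(i,s+1)\qquad(1\le i<\ell).$$
The states of a forward lane form a path on which $i$ increases. Those of a backward lane form a path on which $i$ decreases. The four paths cover all transitions of the ladder.

Let $N$ and $w_1\cdots w_m$ be a solution. Add to $\mathcal M_\bullet$ a ladder $A$ of length $m-N$ and a ladder $B$ of length $m$. Write $x_i$ and $y_i$ for their states $(i,0)$, which have types $X_i$ and $Y_i$. Add the following transitions:

- for each lane $\lambda$, from $r$ to $\mathit{in}_\lambda$, from $\mathit{in}_\lambda$ to the first state of the lane, and from its last state to both exits;
- from each state of cell type $\tau$ to $z_{\tau1}$ and $z_{\tau2}$;
- from each $x_i$ to $y_i$ and $y_{i+N}$.

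Give $y_i$ the letter $w_i$, and make $k$ true only at $y_{N+1}$. As $N$ is odd, $y_i$ and $y_{i+N}$ have different types. The extension satisfies (Q1)–(Q5), and hence $\phi$.

Consider a competitor that satisfies $\phi$. We show that it keeps every transition.

*Step 1: the lanes are kept.* All successors of $r$ are old, and none has type $r$. By (B1), for each $\lambda$ and $j$, some successor of $r$ satisfies $[\psi_\lambda,e_{\lambda j}]$. Its type forces it to be $\mathit{in}_\lambda$.

We treat the four pairs of lanes having the same ladder and direction, starting with the two pairs in $B$. Let $\lambda,\lambda'$ be such a pair. Let $v_0=\mathit{in}_\lambda,v_1,\dots,v_\ell$ and $v'_0=\mathit{in}_{\lambda'},v'_1,\dots,v'_\ell$ be their paths. We show by induction on $i$ that the competitor contains both paths up to position $i$, that $v_i$ satisfies $[\psi_\lambda,e_{\lambda j}]$ for both $j$, and that $v'_i$ does so for $\lambda'$.

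Suppose this holds up to $i$. The state $v_i$ cannot have both exit types. It therefore satisfies $\psi_\lambda$, and has neither exit type. By (B1), for each $j$ it has a successor satisfying $[\psi_\lambda,e_{\lambda j}]$, and hence $\lambda\vee e_{\lambda j}$. Apart from $v_{i+1}$, or the exits of $\lambda$ when $i=\ell$, its possible successors are

- $v'_{i-1}$, which satisfies $\lambda'$ by induction;
- old sinks that are not exits of $\lambda$;
- if $v_i$ lies in $A$, states of $B$, which are already known to satisfy lanes of $B$.

None of these satisfies $\lambda\vee e_{\lambda j}$. So for $i<\ell$ the witness is $v_{i+1}$ for both $j$, and for $i=\ell$ both exit transitions are kept. The argument for $v'_i$ is symmetric.

*Step 2: the remaining transitions are kept.* Each ladder state satisfies both its forward and its backward lane, so it has its intended type. In particular, a state $v$ of cell type $\tau$ has no successor of type $\tau$, and none of type $z_{\tau'j}$ with $\tau'\ne\tau$.

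By (B1), $\mathit{Full}_\tau$ at $v$ forces both transitions to $z_{\tau1}$ and $z_{\tau2}$. Likewise, $\langle\tau,\tau'\rangle\xi$ at $v$ forces a successor of type $\tau'$ that satisfies $\xi$.

Suppose $\mathit{Err}_i$ held at $x_i$. For some $j\in\{i,i+N\}$ and some mark $\mu$, the route $x_i\to y_j\to y_{j+1}$ would give $\mu$ at $y_{j+1}$. The route $x_i\to x_{i+1}\to y_{j+1}$ would give $\neg\mu$ at the same state. So $\mathit{Err}_i$ fails. By Step 1, $\psi_{\lambda_X}$ holds at each $x_i$ and $\psi_{\lambda_Y}$ at each $y_i$. These formulas now force all remaining transitions, and Proposition 1(b) applies. □

**Lemma 7.** *If some admissible model $\mathcal M'$ for $(\mathcal M_\bullet,\phi)$ satisfies $\sigma$, the instance has a solution.*

**Proof:** We consider only states reachable in $\mathcal M'$. For each lane, fix a path $P_\lambda$ witnessing the until formula in (Q1).

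Let $v$ have cell type $\tau$. By (Q2) it has transitions to states of types $z_{\tau1}$ and $z_{\tau2}$. At least one is new, since every state of $\mathcal M_\bullet$ has only one successor. Delete such a new transition, and call the result $\mathcal M'_v$.

The paths $P_\lambda$ and their connections survive. So does (Q2), except that $v$ may have a successor of only one of the two types. By (B2), the following hold in $\mathcal M'_v$, however the marks are assigned:

- a transition from a state of cell type $\tau_1$ to a $\xi$-state of another cell type $\tau_2$ makes $\langle\tau_1,\tau_2\rangle\xi$ true at its source;
- every state of cell type $\tau_1$, other than $v$, satisfies $\mathit{Full}_{\tau_1}$.

Consequently $\phi$ holds in $\mathcal M'_v$ in each of two situations: when $v$ is a $Y$-state outside $P_{\lambda_Y}$, and when $v$ is an $X_t$-state satisfying $\mathit{Err}_t$.

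*Claim 1. At most one $Y$-state satisfies $k$.* By Proposition 1(a), the first situation cannot occur. So every $Y$-state lies on $P_{\lambda_Y}$, and (Q3) gives the claim.

*Claim 2. If $x\to x'$ and $x\to y\to y'$, where $x,x'$ are $X$-states and $y,y'$ are $Y$-states, then $x'\to y'$.* By (Q2), the types of $x,x',y,y'$ are $X_t,X_{t+1},Y_u,Y_{u+1}$ for some $t,u$. Also $x'$ has a successor $y''$ of type $Y_{u+1}$.

Suppose $y''\ne y'$. In $\mathcal M'_x$, reset the marks of old states and erase those of new states. If $y'$ is new, give it the spare mark. In this pruning, some mark holds at $y'$ and nowhere else. So $x$ satisfies $\mathit{Err}_t$, and $\phi$ holds. This contradicts Proposition 1(a), and proves the claim.

Now take the state $x_1$ and the path $y_1,\dots,y_m$ given by (Q4). Let the path spell $w_1\cdots w_m$, with the second $\#$ at position $N+1$. By (Q2), $y_i$ has type $Y_i$. By Claim 1, $y_{N+1}$ is the $Y_0$-successor of $x_1$ named in (Q4). Hence $N$ is odd.

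Suppose $i<m-N$, and $x_i$ has type $X_i$ and transitions to $y_i$ and $y_{i+N}$. Then (Q5) gives $w_{i+N+1}=\delta(w_i,w_{i+1},w_{i+2})$ and an $X$-successor $x_{i+1}$, which has type $X_{i+1}$. By Claim 2, it has transitions to $y_{i+1}$ and $y_{i+N+1}$. By induction, $N$ and $w_1\cdots w_m$ form a solution. □

**Theorem 4.** *There is a formula $\phi$ in $\mathrm{CTL}(\{\mathrm{EG}\})$, and also one in $\mathrm{CTL}(\{\mathrm{EU}\})$, for which the set of consequences of $(\mathcal M_\bullet,\phi)$ and its set of committed consequences are undecidable.*

**Proof:** Apply Lemmas 5, 6 and 7 under each reading of the brackets. □

### 5.4 The General Classification

**Theorem 5.** *For every set $\mathcal O$ of the eight CTL operators, the following are equivalent.*

1. *$\mathcal O\subseteq\{\mathrm{AX,AF,AG,AU,EF}\}$ or $\mathcal O\subseteq\{\mathrm{AX,EX,EF}\}$.*
2. *For each model $\mathcal M$ and each $\phi\in\mathrm{CTL}(\mathcal O)$, the admissible models for $(\mathcal M,\phi)$ have bounded treewidth.*
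3. *The inference problem is decidable for update formulas in $\mathrm{CTL}(\mathcal O)$ and arbitrary CTL queries.*

*If these conditions fail, there is a fixed update with $\phi\in\mathrm{CTL}(\mathcal O)$ whose admissible models have unbounded treewidth and whose consequences are not recursively enumerable. All these statements also hold for committed models and committed consequences.*

**Proof:** Under condition 1, every formula of $\mathrm{CTL}(\mathcal O)$ is tame. Theorems 1 and 2 give conditions 2 and 3.

Suppose condition 1 fails. Then $\mathcal O$ contains EG, or contains EU, or contains EX together with one of AG, AF and AU. Since $\mathrm{AF}\xi\equiv\mathrm A[\top\,\mathrm U\,\xi]$, Theorems 3 and 4 provide a fixed update in the fragment whose set of consequences is undecidable.

If its admissible models had bounded treewidth, Lemma 3 would decide this set. So their treewidth is unbounded. Applying Lemma 3 for increasing $k$ shows that the non-consequences are recursively enumerable. Hence the consequences are not. The argument for committed models is the same. □

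Condition 1 holds for $32+8-4=36$ sets. The boundary does not separate universal from existential reasoning. All four universal operators may be nested freely with EF, while either EG or EU is enough on its own for undecidability.

## 6. Concluding Remarks

We have determined the operator fragments of CTL for which one can decide what all minimal repairs of a finite model have in common. They are exactly the fragments in which the repairs of each update have bounded treewidth. Restricting attention to committed models does not move this boundary.

Two questions remain open.

- *The complexity of the decidable cases.* The bound in Theorem 1 is doubly exponential, and our procedure relies on a general theorem about MSO. We do not claim that either is optimal.

- *Formulas without nesting.* The class **AEClass** of Zhang and Ding permits all eight operators but forbids nesting them. Theorem 2 covers its formulas that avoid EG and EU. The formulas in Theorem 4 are nested, so our results do not settle inference for the whole class.
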